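# The Worst-Case Convergence Rate of Bi-Trace Quasi-Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The bi-trace quasi-norm expresses the Schatten-1/2 penalty through the trace norms of two factors of width $d$. The resulting problem is solved by proximal alternating linearized minimization (PALM), whose known convergence rate depends on an unspecified Kurdyka–Łojasiewicz (KL) exponent. We prove that for $n\times n$ matrices and $6\le d\le n$, the worst-case exponent is $1-2^{-\Theta(nd)}$. The lower bound holds for matrix completion with bounded rational data, at an isolated global solution that has equal nonzero singular values and equal leverage scores. It also holds for operators arbitrarily close to an isometry, where the trace norm problem is strongly convex. On these instances PALM converges like $k^{-2^{-\Theta(nd)}}$, which attains the known rate bound, and it can need $2^{2^{\Omega(nd)}}$ iterations to reach entrywise accuracy $1/16$.

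## 1 Introduction

The Schatten-$p$ quasi-norm with $p<1$ is a popular surrogate for the rank in matrix completion (MC) and related problems. Shang, Liu and Cheng [1] showed that the cases $p=1/2$ and $p=1/3$ can be written with trace norms of two or three small factors, and called these the bi-trace and tri-trace quasi-norms. Factored forms for other values of $p$ followed [2, 3, 4]. For the bi-trace problem with squared loss, Theorem 5 of [1] bounds the error of PALM [5] after $k$ iterations by $O(k^{-(1-\theta)/(2\theta-1)})$ when the KL exponent $\theta$ exceeds $1/2$. The value of $\theta$ is left open.

Later work has computed exponents in structured settings. Chen, Sun and Zhang [6] obtained $\theta=1/2$ for a group-sparse factorization of the Schatten quasi-norm, under conditions on the critical point and the regularization parameter. Josz and Ouyang [7] treated matrix factorization and matrix sensing, and Elhishi, Roux and d'Aspremont [8] determined worst-case exponents for deep matrix factorization.

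For general polynomials, repeated squaring makes $1-\theta$ exponentially small in the number of variables [9], and this order is the worst possible [10]. Similar examples exist for linear matrix inequalities [11], and positive semidefinite completion can have singularity degree linear in $n$ [12]. However, a linear matrix inequality of order $n$ always has a local error bound with Hölder exponent at least $2^{-(n-1)}$ [11]. The bi-trace MC problem has about $nd$ variables, but its penalty is fixed and each measurement reads a single entry. This raises the question: how much can this structure improve the rate in [1]?

In this paper we show that, in the worst case, the structure gives no improvement over general polynomials beyond a constant factor in $\log\frac1{1-\theta}$. We first build $\Omega(nd)$ successive squarings out of entrywise constraints on products of orthogonal matrices. We then prove that the bi-trace penalty enforces orthogonality exactly, even when the width exceeds the rank. This gives $1-\theta\le2^{-\Omega(nd)}$, which for $d$ proportional to $n$ is beyond the reach of linear matrix inequalities of order $O(n)$. Finally, we prove a matching bound in the other direction, and show that the PALM iterates are actually this slow.

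## 2 Notations and Background

We write $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the trace, Frobenius and spectral norms, and $O(r)$ for the orthogonal group. The bi-trace problem of width $d$ is to minimize, over matrices $U,V$ with $d$ columns,

$$F(U,V)=\frac{\|U\|_{\rm tr}+\|V\|_{\rm tr}}2+H(U,V),\qquad H(U,V)=\frac1{2\mu}\|\mathcal A(UV^T)-b\|_2^2. \tag{1}$$

In MC, $\mathcal A$ is the projection $\mathcal P_\Omega$ onto the observed entries. We put $z=(U,V)$, $X=UV^T$ and $F_\star=\min F$. By [1, Theorem 1] or [2, Theorem 1],

$$\frac{\|U\|_{\rm tr}+\|V\|_{\rm tr}}2\ \ge\ \sum_i\sigma_i^{1/2}(UV^T). \tag{2}$$

The PALM algorithm of [1] iterates

$$\begin{aligned}U_{k+1}&=\arg\min_U\ \tfrac12\|U\|_{\rm tr}+\langle\nabla_UH(U_k,V_k),U\rangle+\tfrac{t_k}{2\mu}\|U-U_k\|_F^2,\\ V_{k+1}&=\arg\min_V\ \tfrac12\|V\|_{\rm tr}+\langle\nabla_VH(U_{k+1},V_k),V\rangle+\tfrac{t'_k}{2\mu}\|V-V_k\|_F^2,\end{aligned}$$

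with positive parameters satisfying

$$t_k\ge\|\mathcal A^*\mathcal A\|_2\|V_k\|_2^2,\qquad t'_k\ge\|\mathcal A^*\mathcal A\|_2\|U_{k+1}\|_2^2. \tag{3}$$

We call the parameters *proportional* if they equal $\gamma$ times these lower limits, for a fixed $\gamma\ge1$.

**Definition 1.** The KL exponent of $F$ at $\hat z$ is the infimum of the $\theta\in[0,1)$ such that, for some $C$ and all $z$ near $\hat z$,

$$|F(z)-F(\hat z)|^\theta\le C\operatorname{dist}(0,\partial F(z)). \tag{4}$$

Constants in local estimates may depend on the instance. The constants $c_0,C_0,n_0$ are absolute.

## 3 Hard Instances of Bi-Trace Minimization

### 3.1 Squaring System

We need one product of two $d\times d$ matrices to perform about $d^2$ successive squarings. Each entry of the product is a sum of $d$ terms, so we arrange that one term is the desired square and the others are negligible. This device is modeled on Strassen's degeneration of matrix multiplication to independent scalar products [13].

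**Definition 2.** Let $q\ge1$ be a power of 4, and let $B=\{0,\dots,\lceil q/2\rceil-1\}^2\subset\mathbb Z^2$, ordered lexicographically. List the entries $Y^{(u)}_{ij}$ of $K$ arrays $Y^{(1)},\dots,Y^{(K)}\in\mathbb R^{B\times B}$, in lexicographic order of $(u,i,j)$, as $x_1,\dots,x_N$. Thus $N=K|B|^2$. If $x_t=Y^{(u)}_{ij}$, put

$$f_t(x)=\sum_{s\in\mathbb Z^2}Y^{(u)}_{i,j+s}Y^{(u)}_{i-s,j},\qquad g_t(x)=f_t(x)-x_{t+1},$$

where $x_{N+1}=0$ and entries outside $B\times B$ are zero. The *squaring system* is $g(x)=0$. We write $M=2^{N+1}$.

**Property 1.** *The squaring system satisfies the following.*

1. *Its only real solution is $x=0$.*
2. *Near $0$, the equations $g_1=\dots=g_{N-1}=0$ define an analytic curve $\bar x(\varepsilon)$ with $\bar x_1(\varepsilon)=\varepsilon$ and $g_N(\bar x(\varepsilon))=\varepsilon^{M/2}(1+O(\varepsilon))$.*
3. *There is a point $x^\circ$ with $x^\circ_1=1/4$, $\|x^\circ\|_2\le1/2$ and $\|g(x^\circ)\|_2\le2^{-M/2}/4$.*

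*Proof.* The term $s=0$ of $f_t$ is $x_t^2$. If $s>0$ lexicographically, then $(i,j+s)$ comes after $(i,j)$ and $(i-s,j)$ comes before it. If $s<0$, the roles are reversed. Hence

$$f_t(x)=x_t^2+\sum x_{t'}x_{t''}, \tag{5}$$

where every term has $t'<t<t''$ and no index $t'$ occurs twice. Backward induction from $g_N=x_N^2$ gives part 1.

The Jacobian of $(g_1,\dots,g_{N-1})$ with respect to $(x_2,\dots,x_N)$ is $-I$ at $0$. So the curve exists and $\bar x(\varepsilon)=O(\varepsilon)$. We show $\bar x_{t+1}=\bar x_t^2(1+O(\varepsilon))$ for $t=N-1,\dots,1$. By the cases already proved, $\bar x_{t''}=O(|\bar x_{t+1}|)$ for all $t''>t$. Thus (5) gives $|\bar x_{t+1}-\bar x_t^2|\le C|\varepsilon||\bar x_{t+1}|$, as required. Part 2 follows.

For part 3, let $y_t=2^{-2^{t-1}-1}$, so that $y_1=1/4$, $y_{t+1}=2y_t^2$ and $\sum_ty_t\le1/2$. On the box $\{x_1=1/4,\ 0\le x_t\le y_t\}$, equation (5) gives $0\le f_t\le y_t^2+y_{t+1}/2=y_{t+1}$. By Brouwer's theorem, the map $x\mapsto(1/4,f_1(x),\dots,f_{N-1}(x))$ has a fixed point $x^\circ$ in the box. There $\|g\|_2=x_N^2\le2^{-M/2}/4$. ∎

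### 3.2 Encoding by Orthogonal Blocks

Let $\mathcal W$ be the set of matrices $W\in\mathbb R^{mr\times r}$ formed by stacking blocks $W_1,\dots,W_m\in O(r)$ with $W_1=I$. The next theorem encodes the squaring system by prescribing entries of $WW^T$.

**Theorem 1.** *Let $r\ge6$ and $K\ge1$, and let $q$ be the largest power of 4 with $6q^2\le r$. For some $m\le C_0K$, there exist*

- *a set $\Omega$ of positions in an $mr\times mr$ matrix, containing all diagonal $r\times r$ blocks;*
- *a matrix $D$ with identity diagonal blocks and other entries in $\{0,\frac14,\pm\frac12,\pm\frac1{2\sqrt q}\}$;*
- *a map $\xi:\mathbb R^{mr\times mr}\to\mathbb R^N$ that returns twice the entries at $N$ fixed positions;*
- *an analytic map $x\mapsto W(x)$ from the open unit ball of $\mathbb R^N$ to $\mathcal W$;*

*such that the residual $\rho(W)=\|\mathcal P_\Omega(WW^T-D)\|_F$ has the following properties.*

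1. *$\xi(W(x)W(x)^T)=x$ and $\rho(W(x))=\|g(x)\|_2/4$.*
2. *Only finitely many $W\in\mathcal W$ have $\rho(W)=0$, and all of them have $\xi(WW^T)=0$.*
3. *For $W\in\mathcal W$ near $W(0)$, we have $\|W-W(\xi(WW^T))\|_F\le C\rho(W)$.*

Theorem 1 and the later theorems are proved in the Supplementary Materials. Since $q^2>r/96$ and $|B|\ge q^2/4$, we have

$$N\ge Kr^2/384^2. \tag{6}$$

So the length of the system is proportional to the number of entries of $W$.

### 3.3 Problem Formulations

With $\Omega$ and $D$ from Theorem 1, we consider two instances of (1). The first is the MC problem

$$H=\frac1{2\mu}\Big\|\mathcal P_\Omega\big(X-D-\tfrac14I\big)\Big\|_F^2,\qquad\mu=\frac{\sqrt m}2. \tag{7}$$

The second, for any $\eta\in(0,1]$, is

$$H=\frac1{2\mu}\Big(\big\|X-\tfrac{3m}2I\big\|_F^2+\eta\|\mathcal P_\Omega(X-D)\|_F^2\Big),\qquad\mu=m^{3/2}. \tag{8}$$

Its operator $\mathcal A(X)=(X,\sqrt\eta\,\mathcal P_\Omega X)$ satisfies

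$$\|\Delta\|_F^2\le\|\mathcal A(\Delta)\|_2^2\le(1+\eta)\|\Delta\|_F^2\quad\text{for all }\Delta. \tag{9}$$

In particular, it satisfies the restricted strong convexity assumption of [1]. In statements covering both instances, we set $\eta=1$ for (7). When $d>r$, we pad $W$ with zero columns.

**Theorem 2.** *For both instances and every width $d\ge r$,*

$$F(U,V)-F_\star\ge\frac\eta{4\mu}\|\mathcal P_\Omega(UV^T-D)\|_F^2,\qquad F(W,W)-F_\star=\frac\eta{2\mu}\rho(W)^2\quad(W\in\mathcal W). \tag{10}$$

*The products $UV^T$ at the global minimizers are exactly the finitely many matrices $WW^T$ with $W\in\mathcal W$ and $\rho(W)=0$.*

We write $z_\star=(W(0),W(0))$ and $X_\star=W(0)W(0)^T$. The solution $X_\star$ has rank $r$. All its nonzero singular values equal $m$, and all its leverage scores equal $1/m$.

## 4 Convergence Analysis

### 4.1 Worst-Case KL Exponent

Let $\theta(n,d)$ be the supremum of the KL exponent over all critical points of all MC problems (1) of width $d$ with at most $n$ rows and $n$ columns.

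**Theorem 3.** *For $n\ge n_0$ and $6\le d\le n$,*

$$21^{-4nd}\ \le\ 1-\theta(n,d)\ \le\ 2^{-c_0nd}.$$

*The left inequality holds for every linear operator $\mathcal A$. The right inequality holds already at global minimizers. It also holds when MC is replaced by the operators satisfying (9), for any $\eta>0$.*

Under (9), the trace norm regularized problem is strongly convex, so it has exponent $1/2$ for all data. Theorem 3 shows that no bound $1+\eta$ on the condition number gives the bi-trace problem a dimension-free exponent.

**Remark.** The lower bound on the exponent extends to the tri-trace MC problem. For $0<p<1$, use the data $D+\frac p2I$, the parameter $\mu=m^{1-p}/2$ and the penalty $\frac12\sum_i(\sigma_i^{2p}(U)+\sigma_i^{2p}(V))$, which represents $\sum_i\sigma_i^p(X)$ by [2]. The proof of Theorem 2 applies with (12) replaced by

$$t^p+(t-1-\tfrac p2)^2-1-\tfrac{p^2}4\ \ge\ p(t-1)^2.$$

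This inequality holds because the divided difference of $t^p$ at $(1,1,t)$ increases in $t$ and equals $p-1$ at $t=0$. The Schatten-$p$ problem therefore has the same solutions $WW^T$. For $p=1/3$, the argument for Theorem 3 then applies to the three factors $(m^{-1/6}W,\ m^{1/3}I,\ m^{-1/6}W)$.

### 4.2 Lower Bounds for PALM

A large exponent does not by itself show that an algorithm is slow. We give two direct lower bounds. The first has explicit constants.

**Theorem 4.** *For either instance and any width $d\ge r$, start PALM at $(W(x^\circ),W(x^\circ))$, with any parameters satisfying (3). Then for every $k\le2^{M-1}$ and every global minimizer $(\hat U,\hat V)$,*

$$\max_{i,j}\big|(U_kV_k^T-\hat U\hat V^T)_{ij}\big|\ge\frac1{16}.$$

The second gives the exact asymptotic rate, and shows that it is typical near the solution.

**Theorem 5.** *For either instance with $d=r$, the KL exponent at $z_\star$ is exactly $\theta=1-1/M$. Run PALM with proportional parameters from a uniformly random point of the ball of radius $R$ around $z_\star$. With probability tending to 1 as $R\to0$,*

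$$\|U_kV_k^T-X_\star\|_F=\Theta\big(k^{-1/(M-2)}\big)\qquad(k\to\infty),$$

*where the implied constants may depend on the starting point.*

Since $(1-\theta)/(2\theta-1)=1/(M-2)$, the rate in [1, Theorem 5] is attained. For $n\ge C_0r$ and $K=\lfloor n/(C_0r)\rfloor$, the instances have size at most $n$, and $M=2^{\Omega(nr)}$ by (6). The iteration count in Theorem 4 is then doubly exponential in $nr$.

## 5 Conclusions

We determined the worst-case KL exponent of bi-trace regularized least squares, up to a constant factor in $\log\frac1{1-\theta}$, and showed that PALM attains the corresponding rate. The slow rate occurs despite global optimality and a well-conditioned, incoherent solution, and it persists for nearly isometric operators. Our bounds concern the iterates on specially designed data. They do not address random sampling or generic data. We also leave open the widths $d\le5$.

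---

# Supplementary Materials

## 6 Proof of Theorem 1

We first write the squaring system with $O(K)$ matrix equations, and then embed these equations in orthogonal blocks.

A *circuit* of order $h$ consists of $h\times h$ matrix variables, some of whose entries are prescribed, and of *gates*

$$(Y_1Y_2+Y_3Y_4)_{ij}=0\quad\text{for all }(i,j)\in S.$$

Here $Y_1,\dots,Y_4$ are variables and $S$ is a set of positions. A *constant* is a variable with all entries prescribed.

**Lemma 1.** *There is a circuit of order $h=q^2$, with at most an absolute constant times $K$ variables and gates, of the following form.*

- *The free entries of $K$ input variables are $x_1,\dots,x_N$, and their other entries are zero.*
- *The constants have spectral norm at most 1 and entries in $\{0,\pm1,\pm q^{-1/2}\}$.*
- *Every other variable is set equal, by one or two defining gates, to the image of an earlier non-constant variable under a linear Frobenius isometry.*
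- *After substitution, the left sides of the remaining gates are $g_1(x),\dots,g_N(x)$, each occurring once.*

*Proof.* Index rows and columns by $\mathbb Z_q^2$, and extend each $Y^{(u)}$ by zeros. Call two operations *elementary*: multiplication on one side by a constant orthogonal matrix, and entrywise multiplication by a sign matrix. The first needs one gate, such as $PY+(-I)Y'=0$. The second needs two gates, one for each sign.

For $Y=Y^{(u)}$, define $Y^L_{i,l}=Y_{i,i+l}$ and $Y^R_{l,j}=Y_{j-l,j}$, with arithmetic modulo $q$. For $i,j\in B$,

$$(Y^LY^R)_{ij}=\sum_{i',j'\in B:\ j'-j\equiv i-i'}Y_{ij'}Y_{i'j}.$$

Each coordinate of $(j'-j)-(i-i')$ has absolute value at most $2\lceil q/2\rceil-2<q$. The congruence is therefore an equality, and the sum is the polynomial $f_t$ belonging to $Y_{ij}$.

We now obtain $Y^L$ and $Y^R$ by boundedly many elementary operations. Consider the involution of positions

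$$\tau:\big((i_1,i_2),(j_1,j_2)\big)\mapsto\big((i_1,j_1),(i_2,j_2)\big).$$

To get $Y^L$, apply $\tau$, permute both rows and columns by $(a,b)\mapsto(a,b-a)$, and apply $\tau$ again. To get $Y^R$, use $(a,b)\mapsto(b-a,b)$ instead.

To implement $\tau$, identify $\mathbb Z_q$ as a set with the bit strings of length $\log_2q$, and let $\oplus$ be bitwise addition. Exchanging $i_2$ and $j_1$ is the composition of three shears,

$$j_1\leftarrow j_1\oplus i_2,\qquad i_2\leftarrow i_2\oplus j_1,\qquad j_1\leftarrow j_1\oplus i_2.$$

Let $\Phi=(q^{-1/2}(-1)^{\langle a,b\rangle})_{a,b}$ be the Walsh matrix. Then $\Phi\operatorname{diag}((-1)^{\langle a,\cdot\rangle})\Phi$ is the permutation matrix of $b\mapsto b\oplus a$. So the first shear consists of right multiplication by $\Phi\otimes I$, entrywise multiplication by $(-1)^{\langle i_2,j_1\rangle}$, and another right multiplication by $\Phi\otimes I$. The second shear is the same with $I\otimes\Phi$ on the left. Thus $Y^L$ and $Y^R$ each take 20 elementary operations.

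It remains to subtract $x_{t+1}$. Let $j^+$ be the cyclic successor of $j$ in $B$, and let $P$ be a permutation matrix with $Pe_j=e_{j^+}$ for $j\in B$. Introduce the variables $P^TY^{(u)}$. At each $(i,j)\in B\times B$, impose $(Y^LY^R+Z(-P))_{ij}=0$, where

- $Z=Y^{(u)}$ if $j$ is not the last element of $B$;
- $Z=P^TY^{(u)}$ if $j$ is last and $i$ is not;
- $Z=P^TY^{(u+1)}$ if both are last, with $Z=0$ when $u=K$.

In each case $(ZP)_{ij}=x_{t+1}$. This takes at most three gates for each $u$. ∎

The next lemma is Halmos's dilation [14], with triangular square roots.

**Lemma 2.** *Let $A\in\mathbb R^{h\times(r-h)}$ with $\|A\|_2<1$. There are finitely many orthogonal matrices $\begin{bmatrix}L&A\\ E&T\end{bmatrix}$ with $L$ and $T$ lower triangular. Exactly one has positive diagonal, and it depends analytically on $A$. Near it, the entries above the diagonal are local coordinates on $O(r)$.*

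*Proof.* Orthogonality requires

$$LL^T=I-AA^T,\qquad T^TT=I-A^TA,\qquad E=-T^{-T}A^TL.$$

These equations are also sufficient, because they give $L^TL+E^TE=L^T(I-AA^T)^{-1}L=I$. Triangular Cholesky factors are unique up to signs, and those with positive diagonal are analytic.

Now take a tangent vector that vanishes above the diagonal. Differentiating the first two equations shows that $L^{-1}\dot L$ and $\dot TT^{-1}$ are skew-symmetric. They are also lower triangular, so they vanish, and then $\dot E=0$. Since $\dim O(r)=\binom r2$, the last claim follows. ∎

**Proof of Theorem 1.** We turn the circuit into prescribed inner products, as in von Staudt's encoding of arithmetic by incidences. A *left vector* is an $h\times4h$ matrix, and a *right vector* is a $4h\times h$ matrix. For each variable $Y$ and $s\in\{1,2\}$, introduce

$$L_s^Y=[\delta_{s1}I,\ \delta_{s2}I,\ -I,\ Y],\qquad R_s^Y=[\delta_{s1}I;\ \delta_{s2}I;\ Y;\ I],$$

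where semicolons denote vertical stacking. For each gate, introduce

$$G=[Y_1,\ Y_3,\ -I,\ 0],\qquad G'=[Y_2;\ Y_4;\ 0;\ -I].$$

The displayed zero and identity blocks are prescribed. Each occurrence of a variable is a separate unknown copy, and the prescribed entries of $Y$ are imposed on its copy in $R_1^Y$. We also prescribe

$$L_s^YR_{s'}^Y=\delta_{ss'}I,\qquad GR_1^{Y_1}=GR_2^{Y_3}=L_1^{Y_2}G'=L_2^{Y_4}G'=0,\qquad(GG')_{ij}=0\ \text{ on }S.$$

Multiplying out, each equation in the first two groups equates two copies of a variable, and together they equate all its copies. The last group is the gate itself.

Give each vector its own block $W_a$ with $a\ge2$, so that $m\le C_0K$. Choose disjoint sets of columns $J_0,J_1,J_2$ of sizes $4h,h,h$. For a left vector, order the columns of $W_a$ with $J_1$ first, and partition $W_a$ as in Lemma 2. Prescribe zeros above the diagonals of $L$ and $T$, and in the columns of $A$ outside $J_0$. The columns $J_0$ of $A$ hold the vector multiplied by $1/2$. For a right vector, do the same with its transpose, using $J_2$ in place of $J_1$.

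Since $W_1=I$, the entries of $W_a$ are those of the $(a,1)$ block of $WW^T$. If $W_a$ holds a left vector and $W_{a'}$ a right vector, the supports of their first $h$ rows meet only in $J_0$. The leading $h\times h$ corner of $W_aW_{a'}^T$ is then one quarter of the product of the two vectors. So all our conditions prescribe entries of $WW^T$, at distinct positions outside the diagonal blocks. Together with the identity diagonal blocks, this defines $\Omega$ and $D$, with $D=0$ outside $\Omega$. Let $\xi$ read the free entries of the inputs from their copies in $R_1^{Y^{(u)}}$.

*Part 1.* Given $\|x\|_2<1$, evaluate all variables by the defining gates. Each has spectral norm at most 1. Every halved vector has at most three nonzero blocks, so its norm is at most $\sqrt3/2<1$. Define $W(x)$ by Lemma 2. The only possibly nonzero residuals are the numbers $g_t(x)/4$.

*Part 2.* If $\rho(W)=0$, then $x=\xi(WW^T)$ solves $g(x)=0$, so $x=0$ by Property 1. This determines every vector, and Lemma 2 leaves finitely many choices of $W$.

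*Part 3.* Let $x=\xi(WW^T)$ and $\rho=\rho(W)$. All prescribed entries and products are correct up to $O(\rho)$, so the copies of each variable agree up to $O(\rho)$. By induction along the defining gates, each variable is within $O(\rho)$ of its value at $x$. Hence, in the column order chosen above, the entries of $W_a$ above the diagonal are within $O(\rho)$ of those of $W_a(x)$. These entries are local coordinates by Lemma 2, which proves the claim. ∎

## 7 Proof of Theorem 2

Split $U$ and $V$ into blocks $U_a,V_a\in\mathbb R^{r\times d}$, so that $X_{aa}=U_aV_a^T$. The function $S\mapsto\operatorname{Tr}S^{1/2}$ is strictly concave on the positive semidefinite cone. Therefore

$$\|U\|_{\rm tr}=\operatorname{Tr}\Big(\sum_aU_a^TU_a\Big)^{1/2}\ge\frac1{\sqrt m}\sum_a\|U_a\|_{\rm tr}, \tag{11}$$

with equality only if all the matrices $U_a^TU_a$ coincide. We also use the following identity for a square matrix $Y$:

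$$\|Y-\beta I\|_F^2=\sum_i(\sigma_i(Y)-\beta)^2+2\beta(\|Y\|_{\rm tr}-\operatorname{Tr}Y).$$

The last bracket is nonnegative, and it vanishes only if $Y$ is symmetric positive semidefinite.

**(I) Instance (7).** For $t=y^2$ with $y\ge0$,

$$\sqrt t+(t-\tfrac54)^2-\tfrac{17}{16}=(y-1)^2(y^2+2y+\tfrac12)\ge\tfrac12(t-1)^2. \tag{12}$$

Using the identity with $\beta=5/4$ and $\beta=1$, we get, for $Y\in\mathbb R^{r\times r}$,

$$\sum_i\sigma_i^{1/2}(Y)+\|Y-\tfrac54I\|_F^2\ge\tfrac{17}{16}r+\tfrac12\|Y-I\|_F^2.$$

Apply (11) to $U$ and $V$, then (2) and this inequality to each diagonal block. Since $2\mu=\sqrt m$,

$$\sqrt m\,F(U,V)\ge\tfrac{17}{16}mr+\tfrac12\|\mathcal P_\Omega(X-D)\|_F^2.$$

For $W\in\mathcal W$ we have $\|W\|_{\rm tr}=r\sqrt m$, so $\sqrt m\,F(W,W)=\frac{17}{16}mr+\rho(W)^2$. As $\rho(W(0))=0$, this proves (10).

At a global minimizer, all these inequalities are equalities. Thus $U_aV_a^T=I$ and $\|U_a\|_{\rm tr}+\|V_a\|_{\rm tr}=2r$. The first equation gives $\sigma_i(U_a)\sigma_{r+1-i}(V_a)\ge1$ for each $i$. The second then forces all these singular values to be 1. So $U_a$ and $V_a$ have orthonormal rows, and $U_aV_a^T=I$ gives $U_a=V_a$. By equality in (11), all $U_a$ have the same row space. Hence $W_a=U_aU_1^T$ is orthogonal, $X=WW^T$ and $\rho(W)=0$.

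**(II) Instance (8).** Write $\sigma_i(X)=my_i^2$ with $y_i\ge0$, and let $\beta=3m/2$. By (2) and the identity above,

$$F(U,V)\ge\frac{\beta^2mr}{2\mu}+\frac{\sqrt m}2\sum_iy_i(y_i-1)^2(y_i+2)+\frac\beta\mu(\|X\|_{\rm tr}-\operatorname{Tr}X)+\frac\eta{2\mu}\|\mathcal P_\Omega(X-D)\|_F^2.$$

At $(W,W)$, equality holds and the two middle terms vanish. This proves (10).

At a global minimizer, $X/m$ is therefore an orthogonal projector, and $X$ has identity diagonal blocks. Taking the trace shows that the rank is $r$. Hence $X=WW^T$ for some $W\in\mathcal W$ with $\rho(W)=0$. ∎

## 8 Proof of Theorem 3

The left inequality follows by lifting $F$ to a polynomial, in the spirit of [15], and applying the following result.

**Lemma 3** ([10]). *Let $P$ be a real polynomial of degree at most $\ell\ge2$ in $\nu$ variables. Near any point $w_0$,*

$$|P(w)-P(w_0)|^{\theta}\le C\|\nabla P(w)\|_2,\qquad\theta=1-\frac1{\ell(3\ell-3)^{\nu-1}}.$$

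**Proof of Theorem 3. (I) The left inequality.** Let $A_1,A_2$ have the sizes of $U,V$, and let $B_1,B_2\in\mathbb R^{d\times d}$. The polynomial

$$P=\tfrac14\big(\|A_1\|_F^2+\|B_1\|_F^2+\|A_2\|_F^2+\|B_2\|_F^2\big)+H(A_1B_1^T,A_2B_2^T)$$

has degree at most 8 in at most $4nd$ variables.

Given a compact SVD $U=L\Sigma R^T$, lift $U$ to $A_1=L\Sigma^{1/2}$ and $B_1=R\Sigma^{1/2}$, padded with zero columns. Lift $V$ in the same way. At the lift, $P=F(U,V)$. Every $Z\in\partial\|U\|_{\rm tr}$ satisfies $ZB_1=A_1$ and $Z^TA_1=B_1$, so

$$\nabla_{A_1}P=(\tfrac12Z+\nabla_UH)B_1,\qquad\nabla_{B_1}P=(\tfrac12Z+\nabla_UH)^TA_1.$$

The same holds for $V$. Thus $\|\nabla P\|_2\le C\operatorname{dist}(0,\partial F(z))$ on bounded sets.

As $z\to\hat z$, the accumulation points of the lifts form a compact set on which $P=F(\hat z)$. Cover this set by finitely many neighborhoods from Lemma 3. This gives (4) with $1-\theta=21^{-4nd}$.

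**(II) The right inequality.** Let $n\ge6C_0$, $r=\min(d,\lfloor n/C_0\rfloor)$ and $K=\lfloor n/(C_0r)\rfloor$. The instances (7) and (8) have size at most $n$, and (6) gives $N\ge c_0nd$. From now on, write

$$e(z)=F(z)-F_\star,\qquad\varepsilon(z)=\xi_1(UV^T),\qquad y(\varepsilon)=\big(W(\bar x(\varepsilon)),W(\bar x(\varepsilon))\big).$$

By Property 1 and Theorems 1 and 2, the function $\varepsilon(\cdot)$ vanishes at all global minimizers and takes the value $\varepsilon$ at $y(\varepsilon)$. Moreover, as $\varepsilon\to0$,

$$e(y(\varepsilon))=\Theta(\varepsilon^M),\qquad\operatorname{dist}(y(\varepsilon),\arg\min F)\ge c|\varepsilon|. \tag{13}$$

Suppose (4) holds at $z_\star$ with exponent $\theta$, and put $\psi=e^{1-\theta}$. At nearby points with $e>0$, all subgradients of $\psi$ have norm at least some $c_1>0$. For $z$ near $z_\star$, Ekeland's principle gives a point $z'$ with $\|z'-z\|_F\le2\psi(z)/c_1$ that minimizes $\psi+\frac{c_1}2\|\cdot-z'\|_F$. If $e(z')>0$, then $\psi$ has a subgradient of norm at most $c_1/2$ at $z'$, a contradiction. Hence

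$$\operatorname{dist}(z,\arg\min F)\le Ce(z)^{1-\theta}.$$

Taking $z=y(\varepsilon)$ and using (13) gives $1-\theta\le1/M\le2^{-c_0nd}$. ∎

## 9 Proof of Theorem 4

By (3), $U_{k+1}$ minimizes a $(t_k/\mu)$-strongly convex majorant of $F(\cdot,V_k)$ that is exact at $U_k$. Since $\|\mathcal A^*\mathcal A\|_2\ge1$,

$$F(U_k,V_k)-F(U_{k+1},V_k)\ge\frac{t_k}{2\mu}\|U_{k+1}-U_k\|_F^2\ge\frac1{2\mu}\|(U_{k+1}-U_k)V_k^T\|_F^2. \tag{14}$$

The same holds for the update of $V$. Sum over $2k$ half-steps and apply the Cauchy–Schwarz inequality. With (10), Theorem 1 and Property 1, this gives

$$\|U_kV_k^T-U_0V_0^T\|_F\le\sqrt{2k\cdot2\mu\,e(z_0)}\le\sqrt{2k}\,\rho(W(x^\circ))\le\frac{\sqrt{2k}\;2^{-M/2}}{16}.$$

For $k\le2^{M-1}$, this is at most $1/16$. The entry read by $\xi_1$ equals $1/8$ at the start and $0$ at every global minimizer. ∎

## 10 Proof of Theorem 5

Now $d=r$. Both factors of $z_\star$ have full column rank, so $F$ is analytic near $z_\star$. It is invariant under $z\mapsto zQ=(UQ,VQ)$ for $Q\in O(r)$. A short gradient step cannot make $e$ negative, so $\|\nabla e\|_F^2\le Ce$ near $z_\star$. Consequently, $\sqrt e$ is Lipschitz there.

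**Lemma 4.** *For every $z$ near $z_\star$, there is $Q\in O(r)$ with*

$$\|z-y(\varepsilon(z))Q\|_F\le C\sqrt{e(z)}. \tag{15}$$

*Moreover,*

$$c\,\varepsilon(z)^M\le e(z)\le C\big(\|\nabla F(z)\|_F^2+\varepsilon(z)^M\big). \tag{16}$$

*Proof.* Write $e=e(z)$. By (10), $U_aV_a^T=I+O(\sqrt e)$. Replacing each $V_a$ by $U_a^{-T}$ therefore moves $z$ by $O(\sqrt e)$, to a point $z'$ with $e(z')=O(e)$.

We claim that $H(z')\ge H(z_\star)$. For (7), this holds because the product $X'$ at $z'$ has identity diagonal blocks. For (8), note that $V^TU=mI$ at $z'$, so $X'$ has the eigenvalue $m$ with multiplicity $r$. Thus $\operatorname{Tr}X'=mr$ and $\|X'\|_F^2\ge m^2r$, which gives the claim. By (11),

$$e(z')\ge\frac1{2\sqrt m}\sum_{a,i}\Big(\sigma_i(U_a)+\frac1{\sigma_i(U_a)}-2\Big).$$

So $U_a$ and $U_a^{-T}$ are within $O(\sqrt e)$ of the same orthogonal matrix. Hence $z=(W,W)Q+O(\sqrt e)$, with $Q$ near $I$ and $W\in\mathcal W$ near $W(0)$. By (10), $\rho(W)=O(\sqrt e)$.

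Let $x=\xi(WW^T)$. Theorem 1 gives $W=W(x)+O(\sqrt e)$, and therefore $g(x)=O(\sqrt e)$. Also $x_1=\varepsilon(z)+O(\sqrt e)$. Since $(x_1,g_1,\dots,g_{N-1})$ are local coordinates, $x=\bar x(\varepsilon(z))+O(\sqrt e)$. This proves (15).

Let $y=y(\varepsilon(z))Q$. By (15) and the Lipschitz property of $\sqrt e$, we have $e(y)\le Ce(z)$. With (13), this is the left side of (16).

The Hessian at $z_\star$ is positive semidefinite. So for any $\alpha>0$, on a small enough neighborhood,

$$e(y)\ge e(z)-\|\nabla F(z)\|_F\|z-y\|_F-\alpha\|z-y\|_F^2.$$

For small $\alpha$, (13) and (15) give $e(z)/2\le C\varepsilon(z)^M+C\|\nabla F(z)\|_F\sqrt{e(z)}$. The right side of (16) follows. ∎

**Proof of Theorem 5. (I) The exponent.** Near $z_\star$, the points $y(\varepsilon)Q$ form a manifold whose dimension is one more than that of the orbit $z_\star O(r)$. If $v$ is in the kernel of the Hessian at $z_\star$, then $e(z_\star+tv)=O(|t|^3)$. By (15), $v$ is tangent to this manifold.

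Restrict $e$ to the affine slice through $z_\star$ orthogonal to the orbit. Its Hessian there has corank at most one. By the splitting lemma [16], the restriction equals $\sum_{i\ge1}s_i^2+a(s_0)$ in suitable smooth local coordinates.

By (15) and (16), the distance from $z$ to the orbit is $O(e(z)^{1/M})$. So $a$ vanishes to order at most $M$. Applying (13) to the points $y(\varepsilon)$, rotated into the slice, shows that the order is exactly $M$. Hence (4) holds with $\theta=1-1/M$ on the slice, and by invariance on a full neighborhood of $z_\star$. Section 8 excludes smaller exponents.

**(II) The rate.** Write $e_k=e(z_k)$ and $\varepsilon_k=\varepsilon(z_k)$. On a sufficiently low sublevel set of $F$, the proportional parameters are bounded above and away from zero. So (14) and the optimality conditions of the updates give

$$e_k-e_{k+1}\ge c\|z_{k+1}-z_k\|_F^2,\qquad\operatorname{dist}(0,\partial F(z_{k+1}))\le C\|z_{k+1}-z_k\|_F. \tag{17}$$

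A sequence satisfying (17), started close enough to a global minimizer with the KL property, stays in any prescribed neighborhood of it and converges to a global minimizer [17, Theorem 2.12]. By Lemma 4, the limit lies on the orbit of $z_\star$. Part (I) and [1, Theorem 5] now give the upper bound $O(k^{-1/(M-2)})$.

For the lower bound, (16) and (17) give a constant $\lambda<1$ with

$$e_{k+1}\le\lambda e_k+C\varepsilon_{k+1}^M,\qquad|\varepsilon_{k+1}-\varepsilon_k|\le C\sqrt{e_k-e_{k+1}}. \tag{18}$$

Choose $\omega>0$ such that $C\omega\le1/2$ and $\lambda'=\lambda(1-C\omega)^{-M}<1$. Since $M\ge4$, we may shrink the neighborhood so that $C\varepsilon^{M-2}<(1-\lambda')\omega^2$ on it. Consider the region

$$\mathcal C=\{z:e(z)<\omega^2\varepsilon(z)^2\}.$$

If $z_k\in\mathcal C$, then (18) gives $|\varepsilon_{k+1}|\ge(1-C\omega)|\varepsilon_k|>0$, and therefore

$$\frac{e_{k+1}}{\varepsilon_{k+1}^2}\le\lambda'\omega^2+C\varepsilon_{k+1}^{M-2}<\omega^2,\qquad\frac{e_{k+1}}{\varepsilon_{k+1}^M}\le\lambda'\frac{e_k}{\varepsilon_k^M}+C.$$

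So a sequence that enters $\mathcal C$ stays there, and $e_k/\varepsilon_k^M$ remains bounded.

For such a sequence and large $l$, let $k<l$ be the last index with $|\varepsilon_k|\ge2|\varepsilon_l|$. Since $\varepsilon_l\to0$, this index exists and $z_k\in\mathcal C$. Also $|\varepsilon_k|\le2|\varepsilon_{k+1}|\le4|\varepsilon_l|$. By (18) and the Cauchy–Schwarz inequality,

$$\varepsilon_l^2\le(\varepsilon_k-\varepsilon_l)^2\le C^2\,l\,e_k\le C'\,l\,\varepsilon_l^M.$$

Thus $\|U_lV_l^T-X_\star\|_F\ge|\varepsilon_l|/2\ge c\,l^{-1/(M-2)}$.

**(III) Most starting points lead into $\mathcal C$.** Near $z_\star$, each PALM subproblem is solved by singular value shrinkage with all singular values above the threshold. So one iteration is an analytic function of $(z,t_k,t'_k)$. It fixes $z_\star$ for all parameter values, and the proportional parameters are locally Lipschitz in $z$. Hence the iteration map $\mathcal T$ is differentiable at $z_\star$.

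By (13) and (17), $\mathcal T$ moves $y(\varepsilon)$ by $O(|\varepsilon|^{M/2})=o(|\varepsilon|)$. Its derivative at $z_\star$ therefore fixes $\zeta=y'(0)$. Let $\ell_k$ be the derivative of $\varepsilon\circ\mathcal T^k$ at $z_\star$. Then $\ell_k(\zeta)=1$, so $\|\ell_k\|\ge1/\|\zeta\|_F$ for every $k$.

Fix $\alpha>0$. The slab $|\ell_k(z_0-z_\star)|\le2\alpha R$ occupies a fraction $O(\alpha)$ of the ball of radius $R$, uniformly in $k$. For fixed $k$ and small $R$, every starting point of the ball outside this slab has $|\varepsilon_k|\ge\alpha R$. On the other hand, (18) gives

$$e_k\le C\lambda^kR^2+O_k(R^M).$$

Choose $k$ with $C\lambda^k<\omega^2\alpha^2/2$. For small $R$, all starting points outside the slab then have $z_k\in\mathcal C$. Since $\alpha$ is arbitrary, the probability of entering $\mathcal C$ tends to 1 as $R\to0$. ∎
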